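\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KE}{K_{\mathrm{EPK}}}
\newcommand{\KN}{K_{\mathrm{NEPK}}}

\title{A Short Proof of the Exact Kernel Equivalence\\ for Finite Classification Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bell, Geyer, Glickenstein, Fernandez and
Moore that a finite model trained by discrete gradient descent is represented
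exactly by their Exact Path Kernel (EPK). The trained model is affine in the
EPK's feature map, and its weight vector is the velocity of the training path.
Gradient descent makes this velocity a linear combination of training features.
One inner product then gives the ensemble representation, the single kernel
machine and the multi-class case. The kernel and its weights are unchanged, and
no hypothesis is added. The proof also applies to ReLU networks with
backpropagated gradients.
\end{abstract}

\section{Introduction}

This note concerns the reason that gradient descent produces kernel machines.
\citet{bell2023} showed that the output of a trained model is an exact sum of
kernel evaluations against its training points, at finite width and finite step
size. For classifiers trained with cross-entropy, the sum is a single kernel
machine. Their proof computes the change in output one step at a time and then
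assembles the pieces.

We instead find the weight vector of the machine. Join the iterates by a
polygonal path $w(\tau)$, and let $\Phi(x)$ be the model's gradient at $x$,
viewed as a function of the training time $\tau$. With the conventions of
Section~\ref{sec:epk}, the proof for a classifier is the pair of identities
\[
 f_{w_N}(x)=b+\langle\Phi(x),\dot w\rangle,
 \qquad
 \dot w=\sum_i a_i\,\Phi(x_i).
\]
The first is the fundamental theorem of calculus. The second is the update rule.

The contributions are as follows.
\begin{enumerate}
\item We derive the kernel property, the ensemble theorem and the reduction
theorem of \citet{bell2023} from one feature map, for any number of outputs.
The complete proofs are in Section~\ref{sec:epk}, and nothing later is needed
for them.
\item We check that the argument covers ReLU networks, which the original
differentiability hypothesis excludes.
\item We identify what cannot be removed. The EPK identity contains the
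fundamental theorem of calculus as a special case, whereas the existence of
\emph{some} representing kernel needs no calculus.
\end{enumerate}
The earlier proofs are already elementary. Our simplification is in the
structure of the argument and uses no new analytic fact.

\section{Related Work}

The tangent kernel of \citet{jacot2018} describes training at infinite width.
\citet{domingos2020} integrated it along a gradient flow to represent finite
models, with weights that depend on the test point, and \citet{chen2021} studied
losses whose derivative keeps its sign. \citet{courtois2022} and
\citet{guo2026a,guo2026b} treat discrete and stochastic training with remainder
terms. The exact finite-step result is due to \citet{bell2023} and is developed
further by \citet{bell2024}. \citet{eichin2026} extend it to AdamW. Their
formulation, specialized to gradient descent, gives the shortest earlier
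derivation that we know. We compare with it in Section~\ref{sec:prior}.

Our ingredients are familiar. Writing the weight vector as a combination of
training features is the argument that kernelizes the perceptron
\citep{aizerman1964}. Line integrals of gradients underlie integrated gradients
\citep{sundararajan2017} and loss change allocation \citep{lan2019}, and TracIn
\citep{pruthi2020} accumulates gradient inner products over training. Treating
the output index as part of the input is standard for vector-valued kernels
\citep{alvarez2012}.

\section{Theoretical Results}

We use the notions of kernel and kernel machine adopted by \citet{bell2023}.

\begin{definition}
A \emph{kernel} on a set $X$ is a symmetric positive semi-definite function
$k:X\times X\to\R$. A \emph{kernel machine} is a map
$x\mapsto b+\sum_i a_i k(x,x_i)$, where $b$ and the $a_i$ are constants.
\end{definition}

Any map $\psi$ into a real inner product space gives a kernel
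$\langle\psi(x),\psi(x')\rangle$, because
$\sum_{i,j}\alpha_i\alpha_j\langle\psi(x_i),\psi(x_j)\rangle
=\|\sum_i\alpha_i\psi(x_i)\|^2$.

\subsection{Exact Path Kernels}\label{sec:epk}

\begin{definition}[Model and training]\label{def:model}
Let $Z$ be a set, and let $f_w(z)\in\R$ be differentiable in $w\in\R^d$ for each
$z\in Z$. Fix training points $z_1,\dots,z_M$ and a differentiable
$\Lambda:\R^M\to\R$. Put $\cL(w)=\Lambda(f_w(z_1),\dots,f_w(z_M))$. Starting from
$w_0$, define, for $0\le s<N$,
\[
 w_{s+1}=w_s-\varepsilon\nabla\cL(w_s),
 \qquad
 a_{i,s}=-\varepsilon\,\partial_i\Lambda\bigl(f_{w_s}(z_1),\dots,f_{w_s}(z_M)\bigr).
\]
The \emph{training path} is $w(s+t)=w_s+t(w_{s+1}-w_s)$ for $0\le t\le1$.
\end{definition}

The usual scalar setting is $\Lambda(u)=\sum_iL(u_i,y_i)$. A model with $C$
outputs is also an instance. Let $z=(\xi,c)$ consist of an input and an output
index, let $f_w(z)$ be output $c$ at $\xi$, and list as training points all pairs
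$(\xi_j,c)$ with $\xi_j$ a training input. The $C\times C$ kernel blocks of
\citet{bell2023} are then the values of the scalar kernel below as $c$ and $c'$
vary.

Following those authors, we tag each point as a test point or a training point.
Let $X=Z\times\{0,1\}$ and $x_i=(z_i,1)$. A \emph{test point} is any $x=(z,0)$,
including the case $z=z_i$. The model ignores the tag.

\begin{definition}[Exact Path Kernel]\label{def:epk}
For $\tau\in[0,N)$, let
\[
 \Phi(z,0)(\tau)=\nabla_w f_{w(\tau)}(z),
 \qquad
 \Phi(z,1)(\tau)=\nabla_w f_{w_{\lfloor\tau\rfloor}}(z).
\]
The EPK of step $s$ and the kernel of the whole run are
\[
 \KE(x,x',s)=\int_s^{s+1}\Phi(x)(\tau)\cdot\Phi(x')(\tau)\,d\tau,
 \qquad
 \KN(x,x')=\sum_{s=0}^{N-1}\KE(x,x',s).
\]
\end{definition}

This is the original definition, with $\tau=s+t$. It presupposes that the
integrals are finite, as is automatic for a $C^1$ model. Taking $x'=x$, this says
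exactly that each $\Phi(x)$ lies in $\cH=L^2([0,N);\R^d)$. Write
$\langle\cdot,\cdot\rangle$ for the inner product of $\cH$, and
$\Phi_s(x)=\mathbf 1_{[s,s+1)}\Phi(x)$. The definition then reads
\begin{equation}\label{eq:gram}
 \KE(x,x',s)=\langle\Phi_s(x),\Phi_s(x')\rangle=\langle\Phi(x),\Phi_s(x')\rangle,
 \qquad
 \KN(x,x')=\langle\Phi(x),\Phi(x')\rangle.
\end{equation}

\begin{lemma}\label{lem:kernel}
Each $\KE(\cdot,\cdot,s)$ is a kernel on $X$, and so is $\KN$.
\end{lemma}

\begin{proof}
By \eqref{eq:gram}, they are inner products of feature maps.
\end{proof}

\begin{theorem}[Ensemble representation; \citealp{bell2023}]\label{thm:ensemble}
For every test point $x$, with $b=f_{w_0}(x)$,
\[
 f_{w_N}(x)=b+\sum_{s=0}^{N-1}\sum_{i=1}^M a_{i,s}\,\KE(x,x_i,s).
\]
\end{theorem}

\begin{proof}
On $(s,s+1)$ the path has velocity
$-\varepsilon\nabla\cL(w_s)=\sum_i a_{i,s}\nabla_w f_{w_s}(z_i)$. That is, in $\cH$,
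\begin{equation}\label{eq:dual}
 \dot w=\sum_{s,i}a_{i,s}\,\Phi_s(x_i).
\end{equation}
The fundamental theorem of calculus and the chain rule give
\begin{equation}\label{eq:primal}
 f_{w_N}(x)-b=\int_0^N\frac{d}{d\tau}f_{w(\tau)}(x)\,d\tau
 =\langle\Phi(x),\dot w\rangle.
\end{equation}
Substitute \eqref{eq:dual} into \eqref{eq:primal} and use \eqref{eq:gram}.
\end{proof}

\begin{remark}[Regularity]\label{rem:ftc}
For a $C^1$ model, \eqref{eq:primal} is the elementary theorem for piecewise
$C^1$ functions. For a merely differentiable model we use its Lebesgue form: if
$h$ is continuous on $[0,N]$ and $h'=q$ outside a finite set, with $q$
integrable, then $h(N)-h(0)=\int_0^Nq$ (\citealp{koliha2006}; compare
\citealp[Theorem~7.21]{rudin1987}). Here $h(\tau)=f_{w(\tau)}(x)$, the
exceptional points are the integers, and $q=\Phi(x)\cdot\dot w$ is a product of
two $L^2$ functions.
\end{remark}

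\begin{remark}[Bias]
\citet{bell2023} assume that the initial output does not depend on the input.
Then $b$ is a constant (one for each output index), and
Theorem~\ref{thm:ensemble} describes an ensemble of $N$ kernel machines. The
identity itself does not need this assumption.
\end{remark}

\begin{theorem}[Reduction to one machine; \citealp{bell2023}]\label{thm:machine}
If $a_{i,s}=a_i$ for all $s$, then for every test point $x$,
\[
 f_{w_N}(x)=b+\sum_{i=1}^M a_i\,\KN(x,x_i).
\]
\end{theorem}

\begin{proof}
Since $\sum_s\Phi_s=\Phi$, equation \eqref{eq:dual} reads
$\dot w=\sum_i a_i\Phi(x_i)$. Substitute this into \eqref{eq:primal}.
\end{proof}

The hypothesis holds whenever $\Lambda$ is linear, and cross-entropy is linear in
the log-softmax outputs. Explicitly, take $f_w(\xi,c)=\log p_w(c\mid\xi)$,
$z_i=(\xi_i,y_i)$ and $\Lambda(u)=-\sum_iu_i$. Every weight equals $\varepsilon$,
so for $x=((\xi,c),0)$,
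\begin{equation}\label{eq:ce}
 \log p_{w_N}(c\mid\xi)=b+\varepsilon\sum_{i=1}^M\KN(x,x_i).
\end{equation}
This is the exact kernel equivalence for classifiers.

\subsection{Discussion}

The two tags correspond to the two identities. Equation \eqref{eq:primal} needs
gradients along the whole path, which are the test features. Equation
\eqref{eq:dual} needs gradients at the iterates, which are the training features.
Both kinds lie in $\cH$, so their pairing is part of a symmetric kernel.

Our statements correct three slips in the printed ones. Steps run from $0$ to
$N-1$, the second kernel argument is $x_i$, and $\KN$ carries no factor
$a_{i,0}$, which would otherwise be counted twice. The last two corrections agree
with the appendix of \citet{bell2023}.

The only integration in the proof is \eqref{eq:primal}, and it cannot be
dispensed with. A one-parameter, one-step instance of
Theorem~\ref{thm:ensemble} is the formula $g(1)-g(0)=\int_0^1g'$ for an arbitrary
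$C^1$ function $g$ (Appendix~\ref{app:ftc}).

ReLU networks are not differentiable in their parameters, but both identities
survive.

\begin{proposition}\label{prop:relu}
Suppose that, for each input, the model is computed from the parameters and
constants by finitely many sums, products and ReLUs, followed by a $C^1$ output
map such as log-softmax. In training and in Definition~\ref{def:epk}, interpret
gradients as the result of backpropagation, with any fixed value for
$\mathrm{ReLU}'(0)$. Then Lemma~\ref{lem:kernel} and
Theorems~\ref{thm:ensemble} and~\ref{thm:machine} hold.
\end{proposition}

The proof is in Appendix~\ref{app:relu}.

\subsection{Independence from Optimization Scheme}

Equation \eqref{eq:primal} holds for any sequence of iterates. The optimizer
enters only through \eqref{eq:dual}. Variable step sizes and mini-batches
therefore change only the numbers $a_{i,s}$: replace $\varepsilon$ by
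$\varepsilon_s$ and $\Lambda$ by the loss of batch $s$. These extensions were
already noted by \citet{bell2023}.

\subsection{Ensemble Reduction}

If the weights vary with $s$, a single machine is still available after a change
of kernel. Suppose that the $z_i$ are distinct. Set
$\Psi(x_i)=\sum_sa_{i,s}\Phi_s(x_i)$, and $\Psi=\Phi$ at every other point of $X$.
Then $\dot w=\sum_i\Psi(x_i)$, so \eqref{eq:primal} gives
\[
 f_{w_N}(x)=b+\sum_i\langle\Psi(x),\Psi(x_i)\rangle
\]
for any differentiable loss. Absorbing the loss derivative in this way is the
idea of \citet[Remark~2]{domingos2020}, and it also appears in
\citet{eichin2026}. The tags make the result a kernel, though in general it is
not $\KN$.

\subsection{Prior Work}\label{sec:prior}

\citet{bell2023} use four computations. They expand a quadratic form to check
positivity. They differentiate each step in coordinates, reorder the sums,
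integrate, and add up the steps. They factor constant weights out of the result.
Finally, they repeat the differentiation for several outputs, with a
rearrangement of matrix products.

\citet{eichin2026} use the averaged Jacobians
$\int_0^1\nabla_wf_{w(s+t)}(x)\,dt$ as test features. This handles several
outputs at once and keeps the step-by-step decomposition. The Gram function of
these features is a product of averages, whereas the EPK is an average of
products. The two generally differ on pairs of test points, so
Lemma~\ref{lem:kernel} remains a separate matter in that formulation.

Here one feature map serves for all three statements. The representation
\eqref{eq:primal} comes first, for the whole run, and the two theorems are two
ways of writing its weight vector. There are no per-step output identities to
assemble, since the additivity of the integral does that work. There is also no
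coordinate calculation and no separate multi-class argument.

\subsection{Uniqueness}

The representing kernel is not unique. If one asks only for some kernel with the
given weights, the question is algebraic, and the tags can often be dropped.

\begin{proposition}\label{prop:rankone}
Let $g=f_{w_N}-f_{w_0}$ be not identically zero, let $a_1,\dots,a_M\in\R$, and put
$\Delta=\sum_ia_ig(z_i)$. There is a kernel $k$ on $Z$ with
$g=\sum_ia_ik(\cdot,z_i)$ if and only if $\Delta>0$. In that case
$k(z,z')=g(z)g(z')/\Delta$ is such a kernel.
\end{proposition}

The proof is in Appendix~\ref{app:rankone}. The formula is the symmetric rank-one
secant update of the zero matrix, and $\Delta>0$ is the curvature condition of
quasi-Newton methods \citep[Chapter~6]{nocedal2006}.

In the setting of \eqref{eq:ce} we have
$\Delta=\varepsilon(\cL(w_0)-\cL(w_N))$. Thus a classifier that changed during
training has an untagged representation with weights $\varepsilon>0$ exactly when
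its training loss decreased. This rank-one kernel is built from the final
predictions, so it does not replace Theorem~\ref{thm:machine}. It shows that the
content of that theorem lies in the particular kernel, which is built from
gradients.

\section{Conclusion and Outlook}

The exact kernel equivalence is the passage from the primal to the dual form of a
linear model. The features are gradient histories and the weight vector is the
velocity of training. To obtain an exact representation for another optimizer,
it is enough to decompose that velocity. The proof does not address which
properties of the resulting kernel explain generalization.

\appendix
\section{Appendix}

\subsection{The Representation Contains the Fundamental Theorem}\label{app:ftc}

Given $g\in C^1(\R)$, take $Z=\R$, $d=M=N=\varepsilon=1$, and
\[
 f_w(z)=(1-z)w+z\,(g(w)-g(0)),\qquad w_0=0,\qquad z_1=0,\qquad\Lambda(u)=e^{-u}.
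\]
The initial model is identically zero. We have $a_{1,0}=1$ and
$\nabla_wf_w(z_1)=1$, so $w_1=1$. At the test point $z=1$,
Theorem~\ref{thm:ensemble} states that $g(1)-g(0)=\int_0^1g'(t)\,dt$.

\subsection{The Representation Holds for ReLU Networks}\label{app:relu}

The chain rule for backpropagation along curves is known in greater generality
\citep{bolte2021}. On polygonal paths it has the following direct proof. The
observation about inputs that vanish identically is also used by
\citet[Appendix~B.2]{krishnagopal2026}.

\begin{proof}[Proof of Proposition~\ref{prop:relu}]
Backpropagation is the formal chain rule, so \eqref{eq:dual} is unchanged.
Training features are step functions and lie in $\cH$. Fix a test point $x$. It
remains to show that $\Phi(x)\in\cH$ and that \eqref{eq:primal} holds.

Along the path, every node before the output map is a continuous piecewise
polynomial in $\tau$ with finitely many pieces. This is true of the parameters.
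It is preserved by sums and products, and also by ReLU, because a nonzero
polynomial has finitely many roots. We can therefore cut $[0,N]$ at finitely many
points, including the integers, so that on each open piece every ReLU input $p$
is a polynomial that is positive throughout, negative throughout, or identically
zero.

In all three cases $(\mathrm{ReLU}\circ p)'=\mathrm{ReLU}'(p)\,p'$ on the piece.
In the last case both sides vanish, whatever value was assigned to
$\mathrm{ReLU}'(0)$. The formal chain rule is thus correct at every node, and
\[
 \frac{d}{d\tau}f_{w(\tau)}(x)=\Phi(x)(\tau)\cdot\dot w(\tau)
\]
away from the cuts. On each piece the factors $\mathrm{ReLU}'(p)$ are constant,
and all other local derivatives are continuous on $[0,N]$. Hence $\Phi(x)$ is
bounded and piecewise continuous, and so lies in $\cH$. Since
$\tau\mapsto f_{w(\tau)}(x)$ is continuous, Remark~\ref{rem:ftc} gives
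\eqref{eq:primal}.
\end{proof}

\subsection{When Is There an Untagged Kernel?}\label{app:rankone}

\begin{proof}[Proof of Proposition~\ref{prop:rankone}]
If $\Delta>0$, then $k(z,z')=g(z)g(z')/\Delta$ is the kernel of the feature map
$g/\sqrt\Delta$, and $\sum_ia_ik(z,z_i)=g(z)$.

Conversely, suppose that $g=\sum_ia_ik(\cdot,z_i)$ for a kernel $k$. The
Cauchy--Schwarz inequality for the positive semi-definite form defined by $k$
gives
\[
 g(z)^2\le k(z,z)\sum_{i,j}a_ia_jk(z_i,z_j)=k(z,z)\,\Delta.
\]
Choose $z$ with $g(z)\ne0$. Since $k(z,z)\ge0$, it follows that $\Delta>0$.
\end{proof}

\end{document}
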